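# BOUNDED ORBITS OF CONTINUOUS NONEXPANSIVE SEMIGROUPS IN COMPLETE EUCLIDEAN BUILDINGS ARE ASYMPTOTIC TO FLAT ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the asymptotic behaviour of continuous nonexpansive semigroups on closed convex subsets of complete Euclidean buildings of finite rank, without assuming local compactness. We prove that every bounded orbit is relatively compact and asymptotic to a rigid rotation of a flat convex set. One skew-symmetric matrix, of size at most the rank, describes all these rotations, and a strong mean ergodic theorem follows. We then consider a monotone operator on such a building that satisfies the range condition and has a zero. Its proximal point sequences are relatively compact for all positive step sizes, and their weighted barycentres converge strongly to a zero when $\sum\lambda_n=\infty$. Finally, we show that the operator needs the stronger condition $\sum\lambda_n^2=\infty$ for convergence of the sequences themselves exactly when it rotates a flat disc.

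2020 *Mathematics subject classification*: primary 47H20; secondary 47H05, 47H25, 47J25, 51E24, 53C23.

*Keywords and phrases*: Hadamard space, Euclidean building, nonexpansive semigroup, monotone operator, proximal point algorithm, ergodic theorem.

## 1. Introduction

A maximal monotone operator on a Hilbert space gives rise to two dynamical systems, a semigroup of nonexpansive mappings and the proximal point algorithm. Suppose that it has a zero. Rockafellar [24] proved weak convergence of the algorithm, and Brézis and Lions [7] reduced his assumption on the steps to $\sum\lambda_n^2=\infty$. With smaller steps, or in continuous time, an orbit may rotate for ever. Its averages still converge weakly, by theorems of Baillon and Brézis [4] and Lions [19]. The examples of Baillon [3] and Güler [12] show that weak convergence cannot be improved in general. For relatively compact orbits, Dafermos and Slemrod [11] obtained a much finer description in terms of almost periodic motions, but compactness has to come from an additional hypothesis.

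Bačák [2] studied the algorithm for convex functions on Hadamard spaces. Khatibzadeh and Ranjbar [15] introduced the resolvents of monotone operators in this setting and formulated the range condition. They proved $\Delta$-convergence for steps bounded away from zero, and strong convergence for strongly monotone operators. The range condition is a genuine assumption, since it does not follow from maximality even on a tripod [9]. Chaipunya, Kohsaka and Kumam [10] constructed the semigroup of a monotone vector field. Khatibzadeh and Pouladi proved almost periodicity and ergodic theorems in locally compact Hadamard spaces [13], and $\Delta$-convergence of means under the geometric condition $(\overline{Q_4})$ [14]. Ohta [22] showed that bounded gradient curves have finite length in a class of locally finite complexes which includes locally finite buildings.

Euclidean buildings are among the main singular examples of Hadamard spaces, and many are not locally compact. This applies to products of general $\mathbb R$-trees, to Bruhat–Tits buildings over fields with infinite residue field, and to asymptotic cones of symmetric spaces of noncompact type. We show that a continuous nonexpansive semigroup on a complete building creates its own compactness. If it has a fixed point, then all its orbits are relatively compact (Theorem 4.3). More precisely, they approach a closed convex set which embeds isometrically in $F\times E$, where $F$ is the fixed point set and $E$ is a Euclidean space of dimension at most the rank. On this set the semigroup is $\mathrm{id}\times e^{tL}$ with $L$ skew-symmetric (Theorem 4.4). To our knowledge, this description is new even for locally compact buildings. For a monotone operator with the range condition and a zero, it determines the behaviour of the proximal point algorithm for every sequence of steps (Theorems 6.1 and 6.2).

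The proof has two parts. The first is a rigidity theorem for one-parameter groups of isometries of a convex subset of a building. The second excludes a slow drift through infinitely many branches by comparing dimensions in successive ultrapowers. We use the geometry of Kleiner and Leeb [16] and the almost-orbits of Miyadera and Kobayasi [21]. The splitting that we obtain has the same form as the one that Lytchak and Schroeder [20] associate with affine functions.

The paper is arranged as follows. Section 2 collects the background. Section 3 treats groups of isometries, and Section 4 contains the main theorems. In Section 5 we attach a semigroup to a monotone operator, and in Section 6 we study the proximal point algorithm. Section 7 shows that every rotation occurs and that compactness fails outside our hypotheses.

## 2. Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ in which

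$$d^2((1-\tau)x\oplus\tau y,z)\le(1-\tau)d^2(x,z)+\tau d^2(y,z)-\tau(1-\tau)d^2(x,y)\tag{2.1}$$

for all $x,y,z\in X$ and $\tau\in[0,1]$. Here $(1-\tau)x\oplus\tau y$ is the point of the segment $[x,y]$ at distance $\tau d(x,y)$ from $x$. We refer to [8] for angles, projections, circumcentres and ultralimits. Strong convergence means convergence in the metric.

The *barycentre* of a probability measure $\mu$ with bounded support is the minimizer of $\int d^2(\cdot,w)\,d\mu(w)$. It belongs to the closed convex hull of the support, and it is a $1$-Lipschitz function of $\mu$ for the $L^1$-Wasserstein distance [25].

Let $T$ be nonexpansive on a convex set, let $w\in[x,y]$ and put $e=\max\{d(x,Tx),d(y,Ty)\}$. Applying (2.1) with $z=Tw$ gives

$$d^2(w,Tw)\le e\,d(x,y)+e^2.\tag{2.2}$$

The quasilinearization of Berg and Nikolaev [6] is

$$\langle\overrightarrow{ab},\overrightarrow{uv}\rangle=\tfrac12\big(d^2(a,v)+d^2(b,u)-d^2(a,u)-d^2(b,v)\big).$$

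The dual space $X^*$ of [1] consists of the classes $x^*=[t\overrightarrow{ab}]$, acting by $\langle x^*,\overrightarrow{uv}\rangle=t\langle\overrightarrow{ab},\overrightarrow{uv}\rangle$. With $\|x^*\|=|t|d(a,b)$, one has $|\langle x^*,\overrightarrow{uv}\rangle|\le\|x^*\|d(u,v)$.

An operator $A:X\to2^{X^*}$ with domain $\mathbb D(A)$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the *range condition* if, for all $x\in X$ and $\lambda>0$, there is a point $z$ with $[\lambda^{-1}\overrightarrow{zx}]\in Az$. By [15, Theorem 3.9], $z=J_\lambda x$ is then unique, $J_\lambda$ is nonexpansive, and its fixed point set is $A^{-1}(\mathbf 0)$.

From now on, a *building* is a complete Euclidean building of finite rank $r$ in the sense of [16]; see also [23]. It need not be discrete, thick or locally compact. It is a Hadamard space, and we use the following facts from [16, Sections 3–5].

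**(B1)** Any two points lie in an *apartment*, which is a closed convex subset with an isometric chart onto $\mathbb R^r$. Changes of charts are restrictions of affine isometries with linear part in a fixed finite reflection group $W$.

**(B2)** Given an apartment $\Sigma$ and a point $y$, finitely many apartments containing $y$ cover $\Sigma$.

**(B3)** An ultrapower of a building is a building of the same rank.

For (B2), recall that each direction at $m\in\Sigma$ has an antipode tangent to $\Sigma$, so $[y,m]$ extends by a ray in $\Sigma$. Thus $\Sigma$ is covered by the $|W|$ Weyl sectors with tip $y$ over the chambers of $\partial\Sigma$, and each sector lies in an apartment.

We fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The ultrapower $\widehat X$ consists of the bounded sequences in $X$, with $d((x_j),(y_j))=\lim_\omega d(x_j,y_j)$ and with sequences at distance zero identified. It contains $X$ as the constant sequences.

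Fix a closed Weyl chamber $\mathfrak a\subset\mathbb R^r$. The *vector distance* $\sigma(x,y)\in\mathfrak a$ is the representative of the $W$-orbit of $y-x$, computed in any apartment containing $x$ and $y$. Clearly $\sigma(z,(1-\tau)z\oplus\tau x)=\tau\sigma(z,x)$. The next lemma is close to the argument of Lang and Schlichenmaier [18] for the Nagata dimension of buildings.

**Lemma 2.1.** *Let $X$ be a building.*

(i) $|\sigma(x,y)-\sigma(x',y')|\le d(x,x')+d(y,y')$ *for all $x,y,x',y'\in X$.*

(ii) *For every $v\in\mathfrak a$ there is a constant $K$ with the following property. If $z,w_1,\dots,w_l\in X$ satisfy $d(w_j,w_{j+1})\le\delta$ and $|\sigma(z,w_j)-v|\le\delta$ for all relevant $j$, then $d(w_1,w_l)\le K\delta$.*

**Proof.** (i) By (B2), $[y,y']$ splits into finitely many segments, each lying in an apartment with $x$. On each of them, $\sigma(x,\cdot)$ is $1$-Lipschitz. The first variable is treated in the same way.

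(ii) We may assume that $v\ne0$. In an apartment containing $z$ and $w_j$, choose $w_j'$ with $\sigma(z,w_j')=v$ and $d(w_j,w_j')\le\delta$. Let $\alpha$ be the least angle between distinct vectors of $Wv$, with $\alpha=\pi$ if there is only one vector.

Suppose that $w'\neq w''$ and $\sigma(z,w')=\sigma(z,w'')=v$. Let $e$ be the last common point of $[z,w']$ and $[z,w'']$, and put $s=d(e,w')=d(e,w'')$. By (B2), some apartment contains $w'$ and an initial part of $[e,w'']$. There the two segments leave $e$ in distinct directions of $Wv$. Their angle is at least $\alpha$, and hence $d(w',w'')\ge2s\sin(\alpha/2)$.

Consequently, $[z,w_j']$ and $[z,w_{j+1}']$ agree except for final parts of length at most $s_0=3\delta/(2\sin(\alpha/2))$. Thus all the segments $[z,w_j']$ agree except for final parts of that length, and $d(w_1,w_l)\le2s_0+2\delta$. □

## 3. Groups of isometries

**Definition 3.1.** A convex subset of a building is *flat of dimension $j$* if it is isometric to a convex subset of $\mathbb R^j$ with nonempty interior. For a nonempty closed convex set $Y$, let $k(Y)$ be the supremum of the dimensions of its flat subsets. A *cell* of $Y$ is a set $M=Y\cap\Sigma$ of dimension $k(Y)$, where $\Sigma$ is an apartment. We write $V_M$ for the affine span of $M$ in $\Sigma$, and take the interior of $M$ in $V_M$. Two cells *overlap* if their intersection has dimension $k(Y)$.

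If $M'$ overlaps $M$, there is a unique isometry $V_{M'}\to V_M$ fixing $M\cap M'$ pointwise. We call it the *unfolding* of $M'$.

**Lemma 3.2.** *Let $Y$ be a nonempty closed convex subset of a building of rank $r$.*

(i) *$k(Y)\le r$, and $Y$ has a cell.*

(ii) *Let $M$ be a cell and let $y\in Y$. Then $M$ is covered by finitely many cells $M_i$ which contain $y$ and overlap $M$. If $\kappa_i$ is the unfolding of $M_i$ and $y_i=\kappa_iy$, then*

$$d(y,m)=\max_i|y_i-m|\qquad(m\in M),\tag{3.1}$$

*and the maximum is attained at $i$ whenever $m\in M_i$.*

(iii) *Suppose that a cell $M$ contains the closed ball of $V_M$ with centre $q$ and radius $\rho>0$, and let $y\in Y\setminus\{q\}$. Then there is $z\in M$ with $d(q,z)=\rho$ and $q\in[y,z]$.*

(iv) *Let $Y'\supset Y$ be closed and convex with $k(Y')=k(Y)$, and let $\xi\in Y'$. Then there are $z,q\in Y$ and $\tau\in(0,1)$ with $q=(1-\tau)z\oplus\tau\xi$.*

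**Proof.** (i) Let $Z\subset Y$ be flat of dimension $j$. Suppose that $Z'=Z\cap\Sigma$ has dimension $l<j$, and choose $y\in Z$ outside the affine span of $Z'$. By (B2), an apartment containing $y$ contains an $l$-dimensional part of $Z'$. Its intersection with $Z$ has dimension at least $l+1$. By induction, some apartment meets $Z$ in dimension $j$. Both assertions follow.

(ii) By (B2), $M$ is covered by finitely many closed convex sets $M\cap\Sigma_i$ with $y\in\Sigma_i$. Those of dimension $k(Y)$ cover a dense subset of $M$, and hence all of $M$. Keep these and put $M_i=Y\cap\Sigma_i$. By (2.1), the function $d^2(y,\cdot)-|y_i-\cdot|^2$ is convex on $M$. It vanishes on $M\cap M_i$, which has nonempty interior, so it is nonnegative.

(iii) Choose $i$ with $q\in M_i$ and put $z=q+\rho(q-y_i)/|q-y_i|$. Then $d(y,z)\ge|y_i-z|=d(y,q)+\rho$.

(iv) If $\xi\in Y$, take $z=q=\xi$. Otherwise $k(Y)\geq1$. Let $q$ be an interior point of a cell $Y\cap\Sigma$. Then $Y'\cap\Sigma$ is a cell of $Y'$ with the same affine span. Apply (iii) to it, with $y=\xi$ and with $\rho$ so small that $z\in Y$. □

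The isometries in the following theorem are not assumed to extend to the building.

**Theorem 3.3.** *Let $Y$ be a closed convex subset of a building of rank $r$. Let $(g_t)_{t\in\mathbb R}$ be a group of isometries of $Y$ with continuous orbits and nonempty fixed point set $F$, and let $P$ be the metric projection onto $F$. Then there are a Euclidean space $E$ with $\dim E\le r$, an invertible skew-symmetric operator $L$ on $E$ and a mapping $\pi:Y\to E$, whose range spans $E$, such that*

$$d^2(y,y')=d^2(Py,Py')+|\pi y-\pi y'|^2,\qquad Pg_ty=Py,\qquad\pi g_ty=e^{tL}\pi y\tag{3.2}$$

*for all $y,y'\in Y$ and $t\in\mathbb R$.*

**Proof.** We may assume that $k=k(Y)\ge1$. Fix a cell $M$.

*Step 1: near interior points of $M$, the group acts by Euclidean motions.* Let $M$ contain the closed ball $B(m,2\rho)$ of $V_M$. For small $|t|$, every point of this compact ball is moved by less than $\rho$. We claim that $g_tw\in M$ for all $w\in B(m,\rho)$.

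If not, let $m_0$ be the projection of $g_tw$ onto $M$. By Lemma 3.2(iii), there is $z\in B(m,2\rho)$ with $d(w,z)=\rho$ and $w\in[g_{-t}m_0,z]$. Thus $g_tw\in[m_0,g_tz]$. The convex function $d(\cdot,M)$ vanishes at $m_0$ and equals $d(m_0,g_tw)$ at $g_tw$. Hence $d(g_tz,M)\ge d(m_0,g_tz)>\rho$, contradicting $d(g_tz,z)<\rho$.

So, for small $|t|$, the restriction of $g_t$ to $B(m,\rho)$ extends uniquely to an isometry $G_t$ of $V_M$. These isometries form a continuous local one-parameter group, which extends to a group $(G_t)_{t\in\mathbb R}$. Nearby choices of $m$ give the same group. Since $\operatorname{int}M$ is connected, the group depends only on $M$.

Let $E$ be the span of all vectors $G_tv-v$, where $v\in V_M$ and $t\in\mathbb R$. Choosing an origin, write $V_M=E\oplus E^\perp$ and $v=(v_E,v_\perp)$. Then $G_t$ is the product of an isometry of $E$, again denoted by $G_t$, and the identity of $E^\perp$.

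*Step 2: for each $y\in Y$, the points $y_i$ of Lemma 3.2(ii) have the same $E$-component.* Consider the convex sets $Q_{ij}=M_i\cap M_j\cap\operatorname{int}M$. Removing those of dimension less than $k-1$ from $\operatorname{int}M$ leaves a connected set. It meets every $M_i$ and is covered by these finitely many closed sets. It therefore suffices to prove that $y_1-y_2\perp E$ when $Q=Q_{12}$ is nonempty and has dimension at least $k-1$.

Assume that $y_1\ne y_2$. Let $H$ be their bisecting hyperplane and let $s_H$ be the reflection in $H$. By (3.1), $Q\subset H$, and for $i=1,2$ the set $M\cap M_i$ lies in the closed half-space not containing $y_i$. Let $m$ be a relative interior point of $Q$. By convexity, a small open ball $U\subset\operatorname{int}M$ centred at $m$ has one half in $M_1$ and the other half in $M_2$.

Let $N\subset M_1\cap M_2$ be the convex hull of $Q\cup\{y\}$. Its image under $\kappa_1$ is the convex hull of $Q\cup\{y_1\}$, so $N$ has dimension $k$. Also $\kappa_2=s_H\kappa_1$ on $N$, because this holds on $Q\cup\{y\}$. Computing distances in $M_1$ and in $M_2$, we obtain

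$$d(w,m')=\max\{|\kappa_1w-m'|,\ |s_H\kappa_1w-m'|\}\qquad(w\in N,\ m'\in U).$$

If $w\in\operatorname{int}N$, then $\kappa_1w\notin H$. So the set where $d^2(w,\cdot)$ fails to be differentiable in $U$ is exactly $U\cap H$.

Fix such a $w$. Step 1, applied to $M_1$, shows that $g_tw\in\operatorname{int}N$ for small $|t|$. Hence $d^2(g_tw,\cdot)$ has the same set of nondifferentiability in $U$. On the other hand, $d(g_tw,G_tm')=d(w,m')$ for $m'$ near $m$ and small $|t|$. It follows that $G_tH=H$ for small $|t|$, and so for all $t$. By continuity, $G_t$ preserves each side of $H$. Thus all its displacements are parallel to $H$, which means that $y_1-y_2\perp E$.

*Step 3: the mapping $\pi$.* Denote the common $E$-component by $\pi y$. By (3.1),

$$d^2(y,m)=|\pi y-m_E|^2+h_y(m_\perp)\qquad(y\in Y,\ m\in M),\tag{3.3}$$

where $h_y=\max_i|(y_i)_\perp-\cdot|^2$. Differentiation in $m_E$ shows that $\pi y$ is determined by the values of $d(y,\cdot)$ on any nonempty open subset of $M$. In particular, $\pi m=m_E$ for $m\in M$.

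On a compact ball in $\operatorname{int}M$, we have $d(g_ty,G_tm)=d(y,m)$ for all $|t|\le t_0$, where $t_0$ does not depend on $y$. Comparing the two sides by means of (3.3) gives

$$\pi g_ty=G_t\pi y,\qquad h_{g_ty}(m_\perp)=h_y(m_\perp).\tag{3.4}$$

By iteration, (3.4) holds for all $t$. The ball was arbitrary, so by continuity it holds for all $m\in M$.

Fix $p\in F$ and move the origin of $E$ to $\pi p$, which is fixed by $G_t$. Then $G_t=e^{tL}$ on $E$, with $L$ skew-symmetric. Since the displacements span $E$, the operator $L$ is invertible.

*Step 4: the splitting.* If two cells overlap, the unfolding identifies their groups $(G_t)$, because both agree with $(g_t)$ near an interior point of the intersection. It therefore identifies their spaces $E$, their operators $L$ and their mappings $\pi$.

Given $y,y'\in Y$, Lemma 3.2(ii) provides a cell containing $y$ and overlapping $M$. A second application provides a cell which overlaps that one and contains both $y$ and $y'$. So (3.3) and (3.4) hold, with the same $\pi$ and $L$, on a cell containing any two given points.

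Put $h(y,y')=d^2(y,y')-|\pi y-\pi y'|^2$. On a cell as above, $h(w,m)=h_w(m_\perp)$ for $w\in Y$, and $h(m,m')=|m_\perp-m'_\perp|^2$. Consequently:

(a) $h\ge0$, and $h(g_ty,y')=h(y,y')$;

(b) if $h(y,y')=0$, then $h(\cdot,y'')=h(\cdot,y)$ for all $y''\in[y,y']$.

By (a), $\pi$ is $1$-Lipschitz. The set $\{y':h(y,y')=0\}$ is therefore closed. It is convex by (b), and it contains the bounded orbit of $y$ by (a). Hence it contains the circumcentre $\bar y$ of that orbit. Since $\bar y\in F$ and $L$ is invertible, $\pi\bar y=0$. Using (b) twice, we get

$$h(y,y')=h(\bar y,\bar y')=d^2(\bar y,\bar y').$$

Taking $y'\in F$ shows that $\bar y=Py$. This proves (3.2). □

We shall identify $Y$ with its image under $(P,\pi)$. This is a closed convex subset of $F\times E$ containing $F\times\{0\}$.

## 4. Nonexpansive semigroups

Let $C$ be a nonempty closed convex subset of a building $X$. A *continuous nonexpansive semigroup* on $C$ is a family $(S_t)_{t\ge0}$ of nonexpansive self-mappings such that $S_0=I$, $S_{t+s}=S_tS_s$ and $S_tx\to x$ as $t\downarrow0$. If one orbit is bounded, its asymptotic centre in $C$ is a common fixed point, and then all orbits are bounded. We call $(X,C,S)$ a *system* if the semigroup has a common fixed point.

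Every system has an extension $(\widehat X,C',S')$. Here $S_t'(x_j)=(S_tx_j)$, and $C'$ is the set of $w\in\widehat C$ for which $S'_tw\to w$ as $t\downarrow0$. This set is closed and invariant and contains $C$. It is convex by (2.2).

**Definition 4.1** [21]**.** A mapping $u:[0,\infty)\to C$ is an *almost-orbit* if

$$\varepsilon_u(s):=\sup_{t\ge0}d(u(s+t),S_tu(s))\to0\quad\text{as }s\to\infty.$$

For two almost-orbits $u$ and $v$,

$$\limsup_{t\to\infty}d(u(t),v(t))\le d(u(s),v(s))+\varepsilon_u(s)+\varepsilon_v(s).$$

So $\lim_td(u(t),v(t))$ exists and is finite. In particular, comparison with a fixed point shows that $(u(j))_{j\in\mathbb N}$ is bounded. It defines a point $\Lambda u\in\widehat X$, and

$$d(\Lambda u,\Lambda v)=\lim_{t\to\infty}d(u(t),v(t)).\tag{4.1}$$

The *phase space* of the system is the closure in $\widehat X$ of the set of all points $\Lambda u$.

**Lemma 4.2.** *If $u$ and $v$ are almost-orbits and $\tau\in[0,1]$, then $w=(1-\tau)u\oplus\tau v$ is an almost-orbit. The phase space is a closed convex subset of $C'$. On it, $(S'_t)$ extends to a group of isometries with continuous orbits and a fixed point.*

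**Proof.** Let $D=d(\Lambda u,\Lambda v)$. As $s\to\infty$, uniformly in $t\geq0$,

$$d(S_tw(s),u(s+t))\le\tau D+o(1),\qquad d(S_tw(s),v(s+t))\le(1-\tau)D+o(1),$$

and $d(u(s+t),v(s+t))=D+o(1)$. By (2.1), $d(S_tw(s),w(s+t))\to0$ uniformly in $t$. Thus $w$ is an almost-orbit. Since $\Lambda w=(1-\tau)\Lambda u\oplus\tau\Lambda v$, the phase space is convex.

Extend $u$ to negative times by $u(0)$, and put $g_t\Lambda u=\Lambda(u(\cdot+t))$ for $t\in\mathbb R$. By (4.1), this defines a group of isometries, which extends to the closure. For $t\ge0$ we have $g_t=S'_t$, and for every $s$,

$$d(g_t\Lambda u,\Lambda u)\le d(S_tu(s),u(s))+2\varepsilon_u(s).$$

Hence the orbits are continuous, and the phase space lies in $C'$. A constant orbit gives a fixed point. □

**Theorem 4.3.** *Every bounded orbit of a continuous nonexpansive semigroup on a closed convex subset of a building is relatively compact.*

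**Proof.** Start with the given system $(X_0,C_0,S)$, and let $(X_{i+1},C_{i+1},S)$ be the extension of $(X_i,C_i,S)$. We use the same letter for all the semigroups. Let $Y_i\subset C_{i+1}$ be the phase space of the $i$th system, and let $\Lambda_i$ be the corresponding mapping.

The semigroup is isometric on $Y_i$. By (4.1), the mapping

$$\iota:Y_i\to Y_{i+1},\qquad\iota y=\Lambda_{i+1}(t\mapsto S_ty),$$

is therefore an isometric embedding, and its image is closed and convex. By (B3) and Lemma 3.2(i), $k(Y_i)\le k(Y_{i+1})\le r$. Fix $i$ with $k(Y_i)=k(Y_{i+1})$.

Let $x\in C_0$ and put $x(t)=S_tx$. Apply Lemma 3.2(iv) to $\iota Y_i\subset Y_{i+1}$ and the point $\Lambda_{i+1}(x(\cdot))$. By Lemma 4.2 and (4.1), we obtain $z,q\in Y_i$ and $\tau\in(0,1)$ such that

$$d\big((1-\tau)S_tz\oplus\tau x(t),\ S_tq\big)\to0\quad\text{as }t\to\infty.\tag{4.2}$$

Let $\sigma$ be the vector distance of $X_{i+1}$. Put $v=\tau^{-1}\sigma(z,q)$, and let $K$ be the constant of Lemma 2.1(ii) for $v$.

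Now apply Theorem 3.3 to $Y_i$, obtaining $L$ and $\pi$. Put $\xi=\Lambda_i(x(\cdot))\in Y_i$ and $c=\max\{|\pi z|,|\pi q|,|\pi\xi|\}$. Fix $\delta>0$, and let $m_1<m_2<\cdots$ be the positive integers $m$ with $c\|e^{mL}-I\|\le\delta$. The powers of $e^L$ have a compact group as their closure. So this sequence is infinite and its gaps are bounded, say by $\ell$.

Each gap $\gamma=m_{l+1}-m_l$ satisfies $c\|e^{\gamma L}-I\|\le2\delta$. Hence

$$\lim_{s\to\infty}d(x(s+\gamma),x(s))=d(S_\gamma\xi,\xi)\le2\delta.$$

Only finitely many values of $\gamma$ occur. Thus, for all large $l$,

$$d(x(m_l),x(m_{l+1}))\le3\delta.\tag{4.3}$$

Next, $d(S_{m_l}z,z)\le\delta$ and $d(S_{m_l}q,q)\le\delta$. By (4.2) and Lemma 2.1(i),

$$|\tau\sigma(S_{m_l}z,x(m_l))-\sigma(z,q)|\le3\delta$$

for all large $l$, and therefore

$$|\sigma(z,x(m_l))-v|\le4\delta/\tau.\tag{4.4}$$

By (4.3), (4.4) and Lemma 2.1(ii), there is $l_0$ such that $d(x(m_l),x(m_{l_0}))\le4K\delta/\tau$ for all $l\ge l_0$. Every $t\ge m_{l_0}$ has the form $m_l+s$ with $l\ge l_0$ and $0\le s\le\ell$. Since $S_s$ is nonexpansive,

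$$d(x(t),x(m_{l_0}+s))\le4K\delta/\tau.$$

So the orbit lies within $4K\delta/\tau$ of the compact set $x([0,m_{l_0}+\ell])$. The numbers $K$ and $\tau$ do not depend on $\delta$. Hence the orbit is totally bounded. □

A point $x$ is *recurrent* if $\liminf_{t\to\infty}d(S_tx,x)=0$.

**Theorem 4.4.** *Let $(S_t)$ be a continuous nonexpansive semigroup on a closed convex subset $C$ of a building of rank $r$. Suppose that its fixed point set $F$ is nonempty, and let $Y$ be its set of recurrent points.*

(i) *$Y$ is closed and convex, and the semigroup extends on $Y$ to a group of isometries.*

(ii) *There are a Euclidean space $E$ with $\dim E\le r$, an invertible skew-symmetric operator $L$ on $E$ and an isometric embedding $(P,\pi):Y\to F\times E$ under which $S_t$ becomes $\mathrm{id}\times e^{tL}$. Here $P$ is the metric projection onto $F$, and $\pi(Y)$ spans $E$.*

(iii) *For every $x\in C$ there is a unique $Rx\in Y$ such that*

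$$\lim_{t\to\infty}d(S_tx,S_tRx)=0.$$

*The mapping $R$ is a nonexpansive retraction onto $Y$ and commutes with the semigroup.*

**Proof.** Let $Y_0$ be the phase space. For every $\varepsilon>0$, a tail of any almost-orbit $u$ lies within $\varepsilon$ of an orbit. By Theorem 4.3, the sequence $(u(j))$ is totally bounded, so $\Lambda u=\lim_\omega u(j)$ belongs to $C$. Thus $F\subset Y_0\subset C$. Lemma 4.2 and Theorem 3.3 give (i) and (ii) with $Y_0$ in place of $Y$.

The mapping $\iota y=\lim_\omega S_jy$ is an isometric embedding of $Y_0$ into itself. It maps the compact closure of each group orbit into itself. An isometric self-mapping of a compact metric space is onto, so $\iota$ is onto. For $x\in C$, put $Rx=\iota^{-1}\Lambda(t\mapsto S_tx)$. By (4.1), $d(S_tx,S_tRx)\to0$.

Since the semigroup is isometric on $Y_0$, no other point of $Y_0$ has this property. Uniqueness gives $RS_t=S_tR$ and $R|_{Y_0}=I$. Moreover, $d(Rx,Rx')=\lim_td(S_tx,S_tx')\le d(x,x')$.

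Every point of $Y_0$ is recurrent, by (ii). Conversely, if $S_{t_j}x\to x$ with $t_j\to\infty$, then

$$d(x,Rx)=\lim_jd(S_{t_j}x,RS_{t_j}x)=\lim_jd(S_{t_j}x,S_{t_j}Rx)=0.$$

Hence $Y_0=Y$. □

Thus the limiting orbit $S_tRx$ is a rigid rotation about $PRx$, inside the flat set $Y\cap(\{PRx\}\times E)$.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, let $x\in C$.*

(i) *The barycentre of $t\mapsto S_tx$, for normalized Lebesgue measure on $[0,T]$, converges strongly to $PRx\in F$ as $T\to\infty$.*

(ii) *If $r\le3$, all orbits are asymptotic to periodic orbits with a common period.*

**Proof.** Let $y\in Y$, and let $\mu$ be a probability measure on a bounded interval of times. The barycentre $b$ of $t\mapsto S_ty$ lies in $Y$, and the product structure gives

$$b=\Big(Py,\ \int e^{tL}\pi y\,d\mu(t)\Big).\tag{4.5}$$

The integral $\int_0^Te^{tL}dt=L^{-1}(e^{TL}-I)$ is bounded. So (i) holds for $y=Rx$. It then holds for $x$ by Theorem 4.4(iii) and the Lipschitz property of barycentres.

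For (ii), $\dim E$ is even because $L$ is invertible and skew-symmetric. Hence $\dim E$ is $0$ or $2$. □

## 5. Monotone operators

Let $A$ be a monotone operator satisfying the range condition. If $u=J_\lambda x$ and $y^*\in Ay$, monotonicity reads

$$d^2(u,y)+d^2(u,x)\le d^2(x,y)+2\lambda\langle y^*,\overrightarrow{uy}\rangle.\tag{5.1}$$

Taking $x=y$ gives

$$d(y,J_\lambda y)\le\lambda\|y^*\|.\tag{5.2}$$

Hence, along a sequence $x_n=J_{\lambda_n}x_{n-1}$, the speeds $v_n=d(x_n,x_{n-1})/\lambda_n$ are nonincreasing. We write $t_n=\lambda_1+\dots+\lambda_n$.

The next proposition adapts Kobayashi's estimate [17] and Bénilan's integral inequality [5] to squared distances. For monotone vector fields, compare [10].

**Proposition 5.1.** *Let $A$ be a monotone operator on a Hadamard space which satisfies the range condition. Then $C=\overline{\mathbb D(A)}$ is convex, and $S_tx=\lim_mJ_{t/m}^mx$ defines a continuous nonexpansive semigroup on $C$ with fixed point set $A^{-1}(\mathbf 0)$. If $x^*\in Ax$, then*

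$$d^2(J_{\lambda_n}\cdots J_{\lambda_1}x,S_tx)\le\|x^*\|^2\Big((t_n-t)^2+\sum_{i=1}^n\lambda_i^2\Big).\tag{5.3}$$

*If $x\in C$ and $y^*\in Ay$, then*

$$d^2(S_tx,y)-d^2(x,y)\le2\int_0^t\langle y^*,\overrightarrow{(S_sx)y}\rangle\,ds.\tag{5.4}$$

**Proof.** By (5.2), $C$ is the set of points $x$ with $J_\lambda x\to x$ as $\lambda\downarrow0$. It is convex by (2.2).

Let $x^*\in Ax$. Consider two proximal sequences $(x_i)$ and $(y_j)$ starting at $x$, with steps $\lambda_i$ and $\mu_j$ and partial sums $t_i$ and $s_j$. Put $a_{ij}=d^2(x_i,y_j)$. Monotonicity gives

$$(\lambda_i+\mu_j)a_{ij}\le\mu_ja_{i-1,j}+\lambda_ia_{i,j-1}.$$

We claim that

$$a_{ij}\le\|x^*\|^2\Big((t_i-s_j)^2+\sum_{l\le i}\lambda_l^2+\sum_{l\le j}\mu_l^2\Big).$$

For $i=0$ or $j=0$, this follows from the bound $\|x^*\|$ on the speeds. The inductive step follows from the identity

$$\mu\big((\theta-\lambda)^2-\lambda^2\big)+\lambda\big((\theta+\mu)^2-\mu^2\big)=(\lambda+\mu)\theta^2,$$

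with $\theta=t_i-s_j$.

The claim proves the existence of $S_tx$, the estimate (5.3) and the bound $d(S_tx,x)\le t\|x^*\|$. By nonexpansiveness, the limit exists on all of $C$ and has continuous orbits at $t=0$. Applying (5.3) to $J_{s/m}^mJ_{t/m}^m$ gives $S_sS_t=S_{s+t}$.

To obtain (5.4), sum (5.1) over $m$ steps of size $t/m$ and let $m\to\infty$. The convergence is uniform along the steps, by (5.3) and density.

Zeros of $A$ are clearly fixed. If $p$ is fixed, use (5.4) with $x=p$, $y=J_1p$ and $y^*=[\overrightarrow{yp}]$. This gives $0\le-2t\,d^2(y,p)$, so $p$ is a zero. □

On a building, if $F=A^{-1}(\mathbf 0)$ is nonempty, Theorem 4.4 therefore associates $Y$, $E$, $L$ and $R$ with $A$. The resolvents turn out to be linear on $Y$.

**Proposition 5.2.** *Let $A$ be a monotone operator on a building which satisfies the range condition and has a zero. Then, for all $y\in Y$ and $\lambda>0$,*

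$$J_\lambda y=\big(Py,(I-\lambda L)^{-1}\pi y\big).$$

**Proof.** Let $w$ denote the right-hand side. Since $(I-\lambda L)^{-1}=\int_0^\infty e^{-s}e^{s\lambda L}ds$, the point $w$ belongs to the closed convex hull of the orbit of $y$. Thus $w\in Y$.

Put $z=J_\lambda y$, and let $w_t=(Py,e^{-tL}\pi w)$, so that $S_tw_t=w$. By (5.4), as $t\downarrow0$,

$$d^2(w,z)-d^2(w_t,z)\le\frac{2t}\lambda\langle\overrightarrow{zy},\overrightarrow{wz}\rangle+o(t).$$

Since $\pi y=\pi w-\lambda L\pi w$, the point $w_t$ is within $O(t^2)$ of $(1-t/\lambda)w\oplus(t/\lambda)y$. Hence (2.1) gives

$$d^2(w,z)-d^2(w_t,z)\ge\frac{2t}\lambda\langle\overrightarrow{wy},\overrightarrow{wz}\rangle-O(t^2).$$

Comparing these inequalities, we find that

$$d^2(w,z)=\langle\overrightarrow{wy},\overrightarrow{wz}\rangle-\langle\overrightarrow{zy},\overrightarrow{wz}\rangle\le0.\qquad\square$$

**Remark 5.3.** A monotone vector field with the surjectivity condition, in the sense of [10], defines an operator by $Az=\{[\lambda^{-1}\overrightarrow{zx}]:z=J_\lambda x\}$. This operator is monotone by [10, Proposition 3.2], and it has the same resolvents. So the results of Sections 5 and 6 also apply to such vector fields.

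## 6. Proximal point algorithm

We consider the inexact algorithm of [15], with arbitrary positive steps:

$$x_0\in X,\qquad d(x_n,J_{\lambda_n}x_{n-1})\le e_n,\qquad\sum_{n=1}^\infty e_n<\infty.\tag{6.1}$$

**Theorem 6.1.** *Let $A$ be a monotone operator on a building which satisfies the range condition and has a zero. Then every sequence generated by (6.1) is relatively compact. If $\sum\lambda_n=\infty$, there is $y\in Y$ such that:*

(i) *$d(x_n,S_{t_n}y)\to0$;*

(ii) *the barycentres of $x_1,\dots,x_n$, with weights $\lambda_1/t_n,\dots,\lambda_n/t_n$, converge strongly to the zero $Py$;*

(iii) *if $\sum\lambda_n^2=\infty$, then $y$ is a zero, so that $x_n\to y$.*

**Proof.** The exact sequence restarted from $x_m$ stays within $\sum_{l>m}e_l$ of $(x_n)$. If $\sum\lambda_n<\infty$, every exact sequence is Cauchy, because its speeds are bounded. Then $(x_n)$ is Cauchy too. So assume that $t_n\to\infty$.

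We shall use the following observation. Suppose that $y_m\in Y$ and

$$\limsup_nd(x_n,S_{t_n}y_m)\le\eta_m,\qquad\eta_m\to0.$$

The semigroup is isometric on $Y$, so $d(y_m,y_{m'})\le\eta_m+\eta_{m'}$. The limit $y$ of $(y_m)$ then satisfies (i), and it is a zero if every $y_m$ is a zero. Since $S_{t_m}$ maps $Y$ onto $Y$, restarting reduces (i) and (iii) to exact sequences. Let $(x_n)$ be exact.

Suppose first that $\sum\lambda_n^2<\infty$. By (5.3), for $n>m\ge1$,

$$d(x_n,S_{t_n-t_m}x_m)\le v_1\Big(\sum_{l>m}\lambda_l^2\Big)^{1/2}.$$

Choose $y_m\in Y$ with $S_{t_m}y_m=Rx_m$. Theorem 4.4(iii) and the observation give (i).

Suppose next that $\sum\lambda_n^2=\infty$. This case is a static version of the proof of Theorem 4.3. Applying (5.1) at a zero gives $\sum\lambda_n^2v_n^2<\infty$. Hence $d(x_n,x_{n-1})\to0$ and $v_n\to0$. By (5.2), $d(x_n,J_1x_n)\le v_n\to0$. Also, (5.2) at the point $J_1w$ gives

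$$d(w,J_\lambda w)\le(2+\lambda)d(w,J_1w)\qquad(w\in X).\tag{6.2}$$

Extend the resolvents to the successive ultrapowers $X_i$, and let $F_i$ be the fixed point set of $J_1$ in $X_i$. These sets are closed, convex and increasing. Choose $i$ with $k(F_i)=k(F_{i+1})$. Inequality (6.2) persists in $X_i$. So every $w\in F_i$ is fixed by all the resolvents, and $d(x_n,w)$ is nonincreasing.

The sequence $(x_n)$ defines a point $\xi\in F_{i+1}$. By Lemma 3.2(iv), $q=(1-\tau)z\oplus\tau\xi$ for some $z,q\in F_i$ and $\tau\in(0,1)$. Since $d(z,x_n)\to d(z,\xi)$ and $d(q,x_n)\to d(q,\xi)$, inequality (2.1) yields

$$(1-\tau)z\oplus\tau x_n\to q.$$

Thus $\sigma(z,x_n)$ converges. By Lemma 2.1(ii), $(x_n)$ is Cauchy, and its limit is fixed by $J_1$. This proves (i) and (iii) in this case.

Relative compactness follows from (i). For (ii), property (i) and the Lipschitz property of barycentres allow us to replace $x_l$ by $S_{t_l}y$. By (4.5), it remains to show that

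$$t_n^{-1}\sum_{l\le n}\lambda_le^{t_lL}\pi y\to0.$$

If $\sum\lambda_l^2=\infty$, then $\pi y=0$. Otherwise, the sum differs from the bounded integral $\int_0^{t_n}e^{tL}\pi y\,dt$ by at most $\|L\|\,|\pi y|\sum\lambda_l^2$. □

We can now decide, for each individual operator, whether the condition of Brézis and Lions is needed. We say that $A$ *rotates a flat disc* if some convex subset of $X$ is isometric to a disc in $\mathbb C$ with centre $0$ and positive radius, and on it

$$J_\lambda w=(1-\mathrm i\beta\lambda)^{-1}w\qquad(\lambda>0)$$

for some real $\beta\ne0$.

**Theorem 6.2.** *Let $A$ be a monotone operator on a building which satisfies the range condition and has a zero.*

(i) *If $A$ rotates no flat disc, then every orbit of its semigroup converges strongly to a zero. So does every sequence (6.1) with $\sum\lambda_n=\infty$.*

(ii) *If $A$ rotates a flat disc, then, for given steps, all sequences (6.1) converge strongly to zeros if and only if $\sum\lambda_n^2=\infty$.*

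**Proof.** (i) By Theorems 4.4 and 6.1, it suffices to show that $Y=F$. Suppose that $y\in Y$ and $\pi y\ne0$. Let $E'$ be the span of $\{e^{tL}\pi y:t\in\mathbb R\}$, and let $Z\subset E'$ be the closed convex hull of this orbit.

A linear functional that is nonnegative on $Z$ gives a nonnegative trigonometric polynomial of mean zero along the orbit. It therefore vanishes on $E'$. Hence $0$ is an interior point of $Z$ in $E'$. The invariant space $E'$ contains a plane on which $L$ acts as multiplication by $\mathrm i\beta$ with $\beta\ne0$. So $Z$ contains a disc $D$ of this plane, centred at $0$. Since $\{Py\}\times D\subset Y$, Proposition 5.2 shows that $A$ rotates a flat disc, a contradiction.

(ii) Sufficiency is Theorem 6.1(iii). For an exact sequence starting at $x_0\ne0$ in the disc,

$$|x_n|=|x_0|\prod_{l\le n}(1+\beta^2\lambda_l^2)^{-1/2}.$$

If $\sum\lambda_l^2<\infty$, this has a positive limit. The centre is the only zero of $A$ in the closed disc, so the sequence does not converge to a zero. □

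## 7. Examples

Every rotation allowed by Theorem 4.4 comes from a monotone operator, in every building of sufficient rank.

**Example 7.1.** Let $E$ be an affine subspace of an apartment, with a chosen origin, and let $L$ be invertible and skew-symmetric on $E$. Put $Az=\emptyset$ for $z\notin E$. For $z\in E$, put

$$Az=\{z^*\in X^*:\langle z^*,\overrightarrow{zz'}\rangle\le-\langle Lz,z'-z\rangle\text{ for all }z'\in E\}.$$

Skew-symmetry shows that $A$ is monotone. For $x\in X$, the function $\varphi=\frac12d^2(x,\cdot)$ is finite and $1$-strongly convex on $E$. So $\partial\varphi-\lambda L$ is maximal monotone and strongly monotone, and there is $z\in E$ with $\lambda Lz\in\partial\varphi(z)$. The inequality

$$\varphi(z')\ge\varphi(z)+\lambda\langle Lz,z'-z\rangle+\tfrac12|z'-z|^2\qquad(z'\in E)$$

says exactly that $[\lambda^{-1}\overrightarrow{zx}]\in Az$. Thus $A$ satisfies the range condition. On $E$, we have $J_\lambda=(I-\lambda L)^{-1}$ and $S_t=e^{tL}$.

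Finally, three standard examples show the role of the hypotheses in Theorem 4.3.

**Example 7.2.** (i) Continuous time is essential. Glue rays indexed by $\mathbb Z$ at their origins. The result is a building of rank one. The isometry shifting the index has bounded orbits which are not relatively compact.

(ii) Finite rank is essential. The nonzero orbits of the translation group on $L^2(\mathbb R)$ are bounded and not relatively compact.

(iii) Finite dimension alone is not enough. The metric completion of the universal cover of the punctured plane is a two-dimensional Hadamard space. Its rotations form a continuous group of isometries fixing the apex. On an orbit of radius $\rho>0$, points whose angles differ by at least $\pi$ are at distance $2\rho$. So this orbit is not relatively compact.
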